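# A Short Convergence Proof for Hierarchical Averaging SGD: One Inequality for Two Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical averaging SGD (*Hier-AVG*) saves communication by averaging often inside small groups of learners and rarely across all of them. Zhou and Cong (2019) proved two non-convex convergence bounds for it, by separate arguments. One gives the rate $O(1/\sqrt{PBT})$, and the other quantifies the effect of local averaging. We obtain both from a single descent inequality, applied once to a step and once to a round. Averaging is treated as an orthogonal projection, so one variance computation suffices and no auxiliary lemmas are needed. The step size conditions are the original ones, and no constant is lost. A small change in the argument reduces the noise terms of the second bound by a factor of order $K_2/\log K_2$, where $K_2$ is the global averaging interval.

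## 1 Introduction

In distributed training, averaging the models of all learners is far more expensive than averaging those on one node. Local SGD reduces this cost by averaging only periodically (Zhou and Cong, 2018; Stich, 2019; Yu et al., 2019). *Hier-AVG* inserts cheap local averages between the global ones.

The theory of Zhou and Cong (2019) rests on two theorems. Their Theorem 3.1 bounds the gradient at the mean of the learners, over all steps, following Yu et al. (2019). Their Theorem 3.2 bounds the gradient at the global averages without assuming bounded gradients, and their conclusions about the choice of parameters are drawn from it. Its proof takes several pages. It contains an induction on the distribution of the local iterates, three separate variance expansions, a drift lemma, and a counting lemma with cases depending on the local interval.

These are the simplest earlier proofs of the two statements that we know. Castiglia et al. (2021) and Wang et al. (2022) treat more general networks or data, at greater length. They measure the gradient at the mean over all steps and require smaller step sizes, so they do not recover Theorem 3.2.

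We keep the outer strategy of Zhou and Cong (2018, 2019): apply smoothness, polarize the inner product, and cancel the intermediate gradient norms. Stacking the learners into one array is also known (Wang and Joshi, 2018; Castiglia et al., 2021), as is viewing an average as a projection (Li and Zhang, 2021). The simplification comes from observing that every quantity to be estimated is a sum of projected stochastic gradients. We bound such a sum once, for all levels of the hierarchy together. This article contributes the following.

1. In Section 3.2 we recover both theorems as the cases $m=1$ and $m=K_2$ of one inequality for a window of $m$ steps. The induction on distributions disappears. The variance expansions and the drift lemma become the single estimate (6.3), and the counting lemma reduces to an arithmetic progression.
2. In Section 3.3 we sharpen the second bound under the same hypotheses.
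3. In Section 4 we give two examples that settle how two constants in the original statements must be read.

The proofs are in Section 6 and use no result of the cited papers.

## 2 Preliminaries and Notations

We minimize a differentiable, possibly non-convex function $F:\mathbb R^d\to\mathbb R$, and write $|\cdot|$ for the Euclidean norm. The parameters are:

- $P$, the number of learners, divided into groups of size $S$;
- $K_1$ and $K_2$, the local and global averaging intervals, with $K_1\mid K_2$;
- $B$, the batch size, and $\gamma>0$, the step size;
- $\xi^j_{t,b}$, the $b$-th sample of learner $j$ at step $t$. All samples are i.i.d. copies of $\xi$.

The assumptions are those of Zhou and Cong (2019).

**Assumption 1.** $|\nabla F(x)-\nabla F(y)|\le L|x-y|$ for all $x,y$.

Integrating along a segment gives the usual consequence
$$F(y)\le F(x)+\nabla F(x)\cdot(y-x)+\tfrac L2|y-x|^2. \tag{2.1}$$

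**Assumption 2.** $F\ge F^*$ at the iterates, including their means over the learners.

**Assumption 3.** $\mathbb E_\xi\nabla F(w;\xi)=\nabla F(w)$ for all $w$.

**Assumption 4.** $\mathbb E_\xi|\nabla F(w;\xi)-\nabla F(w)|^2\le M$ for all $w$.

**Assumption 5.** $\mathbb E_\xi|\nabla F(w;\xi)|^2\le M_G$ for all $w$.

Only Theorem 3.1 uses Assumption 5.

## 3 Main Results

We recall the algorithm, state the two convergence theorems, and then sharpen the second.

### 3.1 *Hier-AVG* Algorithm

> **Algorithm 1** (Zhou and Cong, 2019). Set $w_0^j=\widetilde w_1$ for every learner $j$. For $t=0,1,\dots$:
>
> 1. Learner $j$ computes $g_t^j=\frac1B\sum_{b=1}^B\nabla F(w_t^j;\xi_{t,b}^j)$ and moves to $w_t^j-\gamma g_t^j$.
> 2. If $K_2\mid t+1$, all $P$ vectors are replaced by their mean. Otherwise, if $K_1\mid t+1$, each is replaced by the mean of its group.
> 3. The resulting vectors are the $w_{t+1}^j$.

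Write $\bar w_t=P^{-1}\sum_jw_t^j$ and $\widetilde w_n=\bar w_{(n-1)K_2}$. The $K_2$ steps leading from $\widetilde w_n$ to $\widetilde w_{n+1}$ form a *round*. The starting point is deterministic, or square integrable and independent of the samples. We put $\Delta=\mathbb EF(\widetilde w_1)-F^*$.

### 3.2 On the Convergence of *Hier-AVG*

The first metric includes every step.

**Theorem 3.1** (all steps). *Under Assumptions 1–5, if $L\gamma\le1$, then for every $T\ge1$,*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E|\nabla F(\bar w_t)|^2\le\frac{2\Delta}{\gamma T}+L^2\gamma^2K_2^2M_G+\frac{L\gamma M}{PB}. \tag{3.1}$$
*If moreover $\gamma=\sqrt{PB/T}$ and $K_2\le T^{1/4}/(PB)^{3/4}$, the right side is at most $(2\Delta+L^2M_G+LM)/\sqrt{PBT}$.*

The proof is in Section 6.2. The original prints $4M_G^2$ where (3.1) has $M_G$. The square belongs to the convention of Yu et al. (2019), in which the bound in Assumption 5 is written as a square. In that convention, (3.1) improves the middle term by a factor of four. With Assumption 5 as written, (3.1) implies the printed bound whenever $M_G\ge1/4$. For small $M_G$ the printed bound can fail (Section 4.1).

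The second metric includes only the global averages. Its bound involves a constant $\theta$, which Zhou and Cong call $\delta_{\nabla F,\mathbf w}$ and define as the slack in an inequality between gradient norms. Count time from the start of a round, and put
$$a_i=\frac1P\sum_{j=1}^P\mathbb E|\nabla F(w_i^j)|^2,\qquad \kappa=\frac{K_2(K_2-1)}2 .$$
Call $\theta\ge0$ *admissible* if, in every round,
$$\sum_{k=2}^{K_2-1}k\sum_{i=1}^{k-1}a_i\le(\kappa-1-\theta)\sum_{i=1}^{K_2-1}a_i. \tag{3.2}$$
**The value $\theta=0$ is always admissible.** For $K_2\le2$ both sides vanish. Otherwise, extend each inner sum to $K_2-1$ and use $2+\dots+(K_2-1)=\kappa-1$. Thus (3.2) places no restriction on the problem. Positive values of $\theta$ only enlarge the range of step sizes, and we keep them in order to cover the whole original statement.

**Theorem 3.2** (global averages). *Let Assumptions 1–4 hold. Let $\theta$ be $0$ or any other admissible value, and suppose that*
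$$L\gamma K_2+L^2\gamma^2(\kappa-1-\theta)\le1,\qquad \delta:=L^2\gamma^2(1+\theta)<1. \tag{3.3}$$
*Then for every $N\ge1$,*
$$\frac1N\sum_{n=1}^N\mathbb E|\nabla F(\widetilde w_n)|^2\le\frac{2\Delta}{N(K_2-\delta)\gamma}+\frac{L\gamma MK_2^2}{PB(K_2-\delta)}+\frac{L^2\gamma^2MK_2\,R}{12B(K_2-\delta)}, \tag{3.4}$$
*where*
$$R=\frac{(K_2-K_1)(4K_2+K_1-3)}S+(K_1-1)(3K_2+K_1-2).$$

The proof is in Section 6.3. The condition and the bound are exactly those of Zhou and Cong (2019, Theorem 3.2). Since the proof treats each round separately, it also yields their Theorem 3.3 on varying step and batch sizes.

### 3.3 The Same Argument Gives Smaller Noise Terms

Estimate (6.3) applies the Cauchy–Schwarz inequality before separating the noise. Reversing the order gives the following bound, in which $H_k=1+\frac12+\dots+\frac1k$.

**Theorem 3.3.** *Under the hypotheses of Theorem 3.2,*
$$\frac1N\sum_{n=1}^N\mathbb E|\nabla F(\widetilde w_n)|^2\le\frac{2\Delta}{N(K_2-\delta)\gamma}+\frac{MK_2H_{K_2}}{B(K_2-\delta)}\left[\frac{L\gamma}P+\frac{L^2\gamma^2}2\Big(\frac{K_2-1}S+K_1-1\Big)\right].$$

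The proof is in Section 6.4. For large $K_2$, both noise terms are smaller than those in (3.4) by a factor of order $K_2/\log K_2$.

Bounds without the logarithm are known for smaller step sizes; see Karimireddy et al. (2020) for one level of averaging. For two levels and the first metric, Wang et al. (2022) obtain such a bound when $L\gamma K_2<1/(2\sqrt6)\approx0.20$. Theorem 3.3 keeps the whole range (3.3), which contains $L\gamma K_2\le\sqrt3-1\approx0.73$.

## 4 Two Examples

These examples explain the readings adopted in Section 3.2. The proofs do not depend on them.

### 4.1 The Power of $M_G$

Let $\varphi(w)=w$ on $[0,1]$ and $\varphi(w)=w/2$ on $[-1,0]$, extended continuously by constants. Take $F(w)=\varepsilon\int_0^w\varphi$, with stochastic gradient $\varepsilon(\varphi(w)+\xi)$, where $\xi$ is a uniform random sign. Then $L=\varepsilon$, $M=\varepsilon^2$ and $M_G=2\varepsilon^2$.

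Start at $0$, so that $\Delta=0$, and take $\gamma=1/\varepsilon$, $B=S=K_1=1$ and $K_2=T=3$. The learners are independent during the first two steps, with $\mathbb Ew_1^j=0$ and $\mathbb Ew_2^j=-1/4$. By the law of large numbers and bounded convergence, the left side of (3.1) tends to $\varepsilon^2/192$ as $P\to\infty$. With $4M_G^2$ in place of $M_G$, the right side would tend to $144\varepsilon^4$, which is smaller when $\varepsilon=10^{-3}$.

### 4.2 The Constant $\theta$ Depends on the Gradients

The original statement places $\theta$ in $(0,\kappa-1]$ and says that it depends on the intermediate gradient norms. It cannot be chosen freely in that interval.

Take $F(w)=w^2/2$ with exact gradients, $\widetilde w_1=1$, $K_2=5$, $\gamma=1/5$ and $N=2$. The inadmissible value $\theta=9$ satisfies (3.3), with $\delta=2/5$. The left side of (3.4) is then $(1+0.8^{10})/2>0.55$, while the right side is $1/1.84<0.55$.

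## 5 Conclusion

Both convergence theorems for *Hier-AVG* follow from one estimate for sums of projected gradients and one descent inequality. The hierarchy enters through a single fact: averaging a stochastic gradient over $s$ learners divides its noise variance by $s$ and does not increase the norm of its conditional mean. The two metrics correspond to two lengths of the window over which smoothness is applied.

## 6 Proofs

### 6.1 Descent over a Window

Write $K=K_2$, $h=L\gamma$ and $\sigma^2=M/B$. For random arrays $Y=(y^1,\dots,y^P)$ and $Z=(z^1,\dots,z^P)$ of vectors in $\mathbb R^d$, let
$$\langle Y,Z\rangle=\frac1P\sum_{j=1}^P\mathbb E\,[y^j\cdot z^j],\qquad\|Y\|^2=\langle Y,Y\rangle .$$
A single vector is identified with the array that repeats it $P$ times. Put
$$W_t=(w_t^j)_j,\qquad G_t=(g_t^j)_j,\qquad V_t=(\nabla F(w_t^j))_j,\qquad a_t=\|V_t\|^2.$$
These arrays are square integrable by Assumptions 1 and 4.

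Let $\Pi_1$ be the identity, $\Pi_S$ local averaging and $\Pi_P$ global averaging. They are orthogonal projections, and $\Pi_s\Pi_{s'}=\Pi_s$ when $s'\le s$. Each step of the algorithm is $W_{t+1}=\Pi_s(W_t-\gamma G_t)$ for some $s\in\{1,S,P\}$. Applying $\Pi_P$ gives
$$\bar w_{t+1}=\bar w_t-\gamma\Pi_PG_t. \tag{6.1}$$

Now count time from the start of a round. For $0\le k<K$, write $k=q+r$ with $K_1\mid q$ and $0\le r<K_1$. Apply $\Pi_S$ to the first $q$ steps and use $W_q=\Pi_SW_q$. The remaining $r$ steps involve no averaging, so
$$W_k=\bar w_0-\gamma\Big(\sum_{i<q}\Pi_SG_i+\sum_{q\le i<k}\Pi_1G_i\Big). \tag{6.2}$$

Given the past, the entries of $G_i-V_i$ are independent and centered, with second moments at most $\sigma^2$. Hence $\Pi_s(G_i-V_i)$ has squared norm at most $\sigma^2/s$, and it is orthogonal to every array determined before the samples of step $i$ are drawn. In particular, $\|\Pi_sG_i\|^2\le a_i+\sigma^2/s$. By Cauchy–Schwarz, for any set $I$ of $m$ steps and any $s_i\in\{1,S,P\}$,
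$$\Big\|\sum_{i\in I}\Pi_{s_i}G_i\Big\|^2\le m\sum_{i\in I}\Big(a_i+\frac{\sigma^2}{s_i}\Big). \tag{6.3}$$

Take $I=\{t,\dots,t+m-1\}$ and $g=\nabla F(\bar w_t)$. By (2.1), (6.1) and unbiasedness,
$$\frac2\gamma\mathbb E\big[F(\bar w_{t+m})-F(\bar w_t)\big]\le-2\sum_{k\in I}\langle g,V_k\rangle+h\Big\|\sum_{k\in I}\Pi_PG_k\Big\|^2 .$$
Substitute $-2\langle g,V_k\rangle=\|V_k-g\|^2-\|g\|^2-a_k$, and use Assumption 1 and (6.3). This gives
$$\boxed{\;\frac2\gamma\mathbb E\big[F(\bar w_{t+m})-F(\bar w_t)\big]\le\sum_{k\in I}\Big(L^2\|W_k-\bar w_t\|^2-\|\nabla F(\bar w_t)\|^2-(1-hm)a_k+\frac{hm\sigma^2}P\Big).\;} \tag{6.4}$$

### 6.2 Proof of Theorem 3.1

By Assumption 5 and Jensen's inequality, $\|G_i\|\le\sqrt{M_G}$. So (6.2) places $W_t$ within distance $\gamma K\sqrt{M_G}$ of the starting point of its round. The projection $\bar w_t=\Pi_PW_t$ is at least as close to $W_t$ as that point. Since $h\le1$, inequality (6.4) with $m=1$ gives
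$$\mathbb E|\nabla F(\bar w_t)|^2\le\frac2\gamma\mathbb E\big[F(\bar w_t)-F(\bar w_{t+1})\big]+h^2K^2M_G+\frac{h\sigma^2}P .$$
Averaging over $t<T$ and using Assumption 2 proves (3.1). The rate follows by substitution. ∎

### 6.3 Proof of Theorem 3.2

Count time from the start of round $n$, so that $a_0=\mathbb E|\nabla F(\widetilde w_n)|^2$, and put $A_k=\sum_{i<k}a_i$. By (6.2) and (6.3),
$$\|W_k-\bar w_0\|^2\le\gamma^2k\big(A_k+\sigma^2(q/S+r)\big).$$
Hence (6.4) with $t=0$ and $m=K$ gives
$$\frac2\gamma\mathbb E\big[F(\widetilde w_{n+1})-F(\widetilde w_n)\big]\le-Ka_0+\Big[h^2\sum_{k<K}kA_k-(1-hK)A_K\Big]+\frac{hK^2\sigma^2}P+h^2\sigma^2\sum_{k<K}k\Big(\frac qS+r\Big). \tag{6.5}$$

Adding $\kappa a_0$ to both sides of (3.2) turns it into
$$\sum_{k<K}kA_k\le(1+\theta)a_0+(\kappa-1-\theta)A_K.$$
By (3.3), the bracket on the right of (6.5) is therefore at most $\delta a_0$.

The last sum in (6.5) equals $KR/12$. To see this, let $k$ be uniform on $\{0,\dots,K-1\}$. Then $q$ and $r$ are independent, so
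$$\mathbb E[kq]=\mathbb Ek\,\mathbb Eq+\operatorname{Var}q=\frac{(K-1)(K-K_1)}4+\frac{K^2-K_1^2}{12}=\frac{(K-K_1)(4K+K_1-3)}{12},$$
$$\mathbb E[kr]=\mathbb Ek\,\mathbb Er+\operatorname{Var}r=\frac{(K-1)(K_1-1)}4+\frac{K_1^2-1}{12}=\frac{(K_1-1)(3K+K_1-2)}{12}.$$

We have shown that
$$(K-\delta)\,\mathbb E|\nabla F(\widetilde w_n)|^2\le\frac2\gamma\mathbb E\big[F(\widetilde w_n)-F(\widetilde w_{n+1})\big]+\frac{hK^2\sigma^2}P+\frac{h^2\sigma^2KR}{12}. \tag{6.6}$$
Averaging over $n\le N$ and using Assumption 2 proves (3.4). ∎

*Varying step and batch sizes.* Suppose that round $n$ uses $\gamma_n$ and $B_n$, and that (3.3) holds in every round. Multiply (6.6) by $\gamma_n$, use $\delta<1$, and sum:
$$(K-1)\sum_{n=1}^N\gamma_n\mathbb E|\nabla F(\widetilde w_n)|^2\le2\Delta+\sum_{n=1}^N\frac M{B_n}\Big(\frac{L\gamma_n^2K^2}P+\frac{L^2\gamma_n^3KR}{12}\Big).$$
For $K\ge2$, division by $(K-1)\sum_n\gamma_n$ gives the bound of Zhou and Cong (2019, Theorem 3.3).

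### 6.4 Proof of Theorem 3.3

We use a familiar drift recursion (Karimireddy et al., 2020; Woodworth et al., 2020), with a weight that changes at each step. Fix $s_i\in\{1,S,P\}$ and put $Y_k=\sum_{i<k}\Pi_{s_i}G_i$. Then $\|Y_1\|^2\le a_0+\sigma^2/s_0$. For $i\ge1$, the noise of step $i$ is orthogonal to $Y_i+\Pi_{s_i}V_i$, so
$$\|Y_{i+1}\|^2\le\big(\|Y_i\|+\sqrt{a_i}\big)^2+\frac{\sigma^2}{s_i}\le(i+1)\Big(\frac{\|Y_i\|^2}i+a_i\Big)+\frac{\sigma^2}{s_i}.$$
Dividing by $i+1$ and summing gives
$$\|Y_k\|^2\le k\sum_{i<k}\Big(a_i+\frac{\sigma^2}{(i+1)s_i}\Big). \tag{6.7}$$

Use (6.7) in place of (6.3) in both places where it enters (6.5). The coefficients of the $a_i$ are unchanged. The term $hK^2\sigma^2/P$ becomes $hKH_K\sigma^2/P$. With $H_0=0$, the summand $k(q/S+r)$ becomes
$$\frac{kH_q}S+\sum_{l=1}^r\frac{q+r}{q+l}\le H_K\Big(\frac kS+r\Big),$$
because $(q+r)/(q+l)\le r/l$ for $1\le l\le r$. The right side sums over $k<K$ to
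$$\frac{KH_K}2\Big(\frac{K-1}S+K_1-1\Big).$$
Bounding the bracket in (6.5) by $\delta a_0$ and averaging over the rounds, as before, completes the proof. ∎
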